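# Identifiability Analysis of Nonparametric ODE Systems with Chaotic Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

An Ordinary Differential Equation (ODE) model supports causal conclusions only if the data determine its mechanism. For linear ODE systems with hidden confounders, the known single-trajectory condition takes all of its information from the transient, and it fails in steady state. We show that chaos in the confounders can replace the transient, and that no parametric assumption is then needed. We study $\dot x=f(x,z)$, $\dot z=g(z)$, where only $x$ is observed and $f,g$ are unknown real-analytic maps. For every $f$ and almost every $g$, one chaotically confounded trajectory that satisfies a controllability condition identifies the system up to a change of hidden coordinates. The competitors are all analytic models with a bounded solution and at most as many hidden variables. The trajectory thus determines the least number of confounders, the causal graph of the observed variables, and the outcome of every intervention on them. Equally spaced samples suffice for all but countably many sampling intervals, however large. For a stable linear mechanism in steady state, Kalman's rank condition is necessary and sufficient.

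## 1 Introduction

ODE systems express causal relationships in physics, biology and economics, and they predict the effects of interventions [4]. These predictions are trustworthy only when every model that fits the observations makes the same ones. Hidden confounders put this in doubt, because the motion of an observed variable may be credited either to other observed variables or to an unseen common cause.

Wang et al. [1] analysed this question for the linear system

$$\dot x=Ax+Bz,\qquad \dot z=Gz, \tag{1}$$

where $x\in\mathbb R^d$ is observed, $z\in\mathbb R^p$ is hidden, and the graph of $G$ is acyclic. Their condition for identifying $A$ from one trajectory is necessary and sufficient. It assumes a known form for the dynamics of variables that are never seen. As Section 2.2 shows, it also requires a visible transient. A system that has run for a long time under an unknown environment offers neither.

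We keep the causal structure of (1), in which observed variables do not act on hidden ones, and consider two settings.

1. **Arbitrary mechanism.** Both $f:\mathbb R^d\times\mathbb R^p\to\mathbb R^d$ and $g:\mathbb R^p\to\mathbb R^p$ are unknown real-analytic maps:
$$\dot x=f(x,z),\qquad \dot z=g(z),\qquad (x(0),z(0))=(x_0,z_0). \tag{2}$$
2. **Linear mechanism.** The observed equation is that of (1), and the hidden dynamics are unknown:
$$\dot x=Ax+Bz,\qquad \dot z=g(z). \tag{3}$$

Our main result, Theorem 3.1, identifies (2) from a single trajectory when the confounders are chaotic. Only $g$ is assumed generic. The mechanism $f$ may be sparse or dense, cyclic or acyclic, linear or nonlinear, and the confounders need not enter additively. The result applies in steady state, where $x$ can be a deterministic function of $z$. In that case the data never show two different observed states under the same value of the confounder.

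## 2 Background

### 2.1 Causal interpretation of the ODE system (2)

The causal graph has an edge $x_j\to x_i$ when $\partial f_i/\partial x_j\not\equiv0$. The variable $x_i$ has a hidden parent when $\partial f_i/\partial z\not\equiv0$.

An intervention on observed variables leaves $z(t)$ unchanged. Its outcome is therefore computed from the map

$$(\xi,t)\longmapsto f(\xi,z(t)),\qquad \xi\in\mathbb R^d,\ t\ge0. \tag{4}$$

The observed trajectory displays (4) only at $\xi=x(t)$. Identification has to supply all the other values.

### 2.2 Identifiability analysis of the linear ODE system (1)

**Lemma 2.1** ([1, Theorem 4.1]). *Among systems (1) with an acyclic latent graph, the trajectory determines $(x_0,A,Bz_0,\dots,BG^{p-1}z_0)$ if and only if $\gamma,A\gamma,\dots,A^{d-1}\gamma$ are linearly independent, where $\gamma=A^px_0+\sum_{j<p}A^{p-1-j}BG^jz_0$.*

Suppose that $A$ is invertible, and put $\Xi=-\sum_{j<p}A^{-j-1}BG^j$. Since $G^p=0$, we have $\Xi G=A\Xi+B$. Hence

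$$x(t)=\Xi z(t)+e^{At}(x_0-\Xi z_0),\qquad \gamma=A^p(x_0-\Xi z_0).$$

So $\gamma$ measures the transient and vanishes in steady state.

The obstruction is general. If $x(t)=\Xi(z(t))$ for an analytic map $\Xi:\mathbb R^p\to\mathbb R^d$, then for every matrix $C$ the mechanism

$$f(x,z)+C\,\bigl(x-\Xi(z)\bigr) \tag{5}$$

produces the same trajectory. Identification in such a steady state is possible only if the dependence of $x$ on $z$ is irregular. Chaotic forcing is known to produce irregular dependence [19].

### 2.3 Chaos, controllability and genericity

Write $n=d+p$, $y=(x,z)$ and $F=(f,g)$, and let $\varphi_t$ be the flow of $F$.

**Definition 2.1.** A *horseshoe* is a compact, locally maximal hyperbolic invariant set that has a dense forward orbit, contains no equilibrium, and is not a single orbit.

**Definition 2.2.** An orbit $y(t)$ is *controllable* if the linear system $\dot\xi=\partial_xf(y(t))\,\xi+\partial_zf(y(t))\,u$ is controllable. Equivalently, the only row vector $\alpha(t)$ with $\dot\alpha=-\alpha\,\partial_xf$ and $\alpha\,\partial_zf\equiv0$ is zero.

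For analytic systems this property does not depend on the time interval. It holds, for example, if $\partial_zf$ has rank $d$ at one point of the orbit.

**Definition 2.3.** Given an analytic field $g_0$ and $\varepsilon>0$, let $g=g_0+\sum_{\alpha\in\mathbb N^p}a_\alpha z^\alpha$, where the $a_\alpha$ are independent and uniform on $[-\varepsilon/\alpha!,\varepsilon/\alpha!]^p$. A set of analytic fields is *negligible* if $g$ avoids it almost surely, for every $g_0$ and $\varepsilon$. *Almost every $g$* means every analytic $g$ outside a negligible set.

This notion is modelled on prevalence [6]. A countable union of negligible sets is negligible.

## 3 Identifiability analysis of the ODE system (2)

### 3.1 Identifiability condition from a single whole trajectory

Let $\eta=(x_0,z_0,f,g)$. A *competitor* is any analytic system $\eta'=(x_0',z_0',f',g')$ of the form (2) that has $p'\le p$ hidden variables and whose solution is bounded for $t\ge0$. A competitor need not be generic, chaotic, controllable or observable.

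**Definition 3.1.** A competitor is *equivalent* to $\eta$ if $p'=p$, $x_0'=x_0$, and there is an analytic diffeomorphism $\psi$ between neighbourhoods of $z_0$ and $z_0'$ such that

$$\psi(z_0)=z_0',\qquad \mathrm D\psi\,g=g'\circ\psi,\qquad f(\xi,z)=f'(\xi,\psi(z))\quad\text{for all }\xi\in\mathbb R^d.$$

The system is *$\eta$-identifiable* if every competitor with $x'(\cdot)=x(\cdot)$ is equivalent to $\eta$.

By analyticity, equivalent systems have the same map (4) for all $t\ge0$. They also have the same graph on the observed variables, and the same observed variables with hidden parents.

**Theorem 3.1.** *Fix any analytic $f$. For almost every $g$, the system (2) is $\eta$-identifiable for every $(x_0,z_0)$ that satisfies **H1** and **H2**.*

- **H1:** *The solution is bounded for $t\ge0$, and its $\omega$-limit set contains a horseshoe $\Lambda$ whose projection to $\mathbb R^p$ is not a single orbit.*
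- **H2:** *Some orbit in $\Lambda$ is controllable.*

Appendix B.5 contains the proof. Condition **H1** says that the hidden variables take part in the chaos. Condition **H2** says that their influence reaches every observed direction, possibly through other observed variables.

The proof has a geometric outline. Each model singles out the state variations that leave its hidden variables fixed. For the true model these form the subspace $V=\mathbb R^d\times\{0\}$. A competitor gives a second field of subspaces, analytic near part of $\Lambda$ and invariant under the linearized flow.

Along an orbit homoclinic to a periodic orbit, such a field is determined twice by finitely many Taylor coefficients: once from the past and once from the future. The two answers must agree. A horseshoe has infinitely many homoclinic orbits, and perturbations of $g$ act on these agreement conditions independently. Finitely many coefficients cannot satisfy them all, unless the competitor's field is also $V$.

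Condition **H2** follows from a standard property of $f$ alone. Regard $z$ as a control input. The system $\dot x=f(x,z)$ is *strongly accessible* if, from every state, the set reachable at some fixed time has nonempty interior.

**Proposition 3.2.** *If $f$ is strongly accessible, then for almost every $g$ condition **H1** implies **H2**.*

This is proved in Appendix B.6.

### 3.2 Identifiability condition from discrete observations sampled from a single trajectory

**Definition 3.2.** The system is *$\eta$-identifiable at sampling interval $\Delta$* if every competitor with $x'(j\Delta)=x(j\Delta)$ for $j=0,1,2,\dots$ is equivalent to $\eta$.

**Theorem 3.3.** *Fix any analytic $f$. For almost every $g$, and every $(x_0,z_0)$ that satisfies **H1** and **H2**, the system (2) is $\eta$-identifiable at all but countably many sampling intervals $\Delta>0$.*

Appendix B.7 contains the proof. The discrete results of [1] use finitely many samples and exclude aliasing by bounding the frequencies of both models. Theorem 3.3 uses the whole sampled sequence and needs no frequency bound.

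## 4 Identifiability analysis of the ODE system (3)

For a linear mechanism the conditions split into one on the confounders and one on $(A,B)$. Competitors may still be nonlinear.

**Theorem 4.1.** *Fix $B$ and a matrix $A$ whose eigenvalues have negative real parts. For almost every $g$ the following holds. Suppose that $z(t)$ is bounded for $t\ge0$ and that its $\omega$-limit set contains a horseshoe of $g$. Then (3) is $\eta$-identifiable for every $x_0$ if*

- **H3:** *the matrix $[B,AB,\dots,A^{d-1}B]$ has rank $d$.*

*If $z(t)$ is also bounded for $t\le0$ and the system is in steady state, $x_0=\int_{-\infty}^0e^{-As}Bz(s)\,ds$, then **H3** is also necessary.*

The proof is in Appendix B.8. Under **H3**, every competitor of the form (3) that fits the trajectory has $A'=A$ and $B'z'(t)=Bz(t)$. The columns of $B$ now play the role that the transient $\gamma$ plays in Lemma 2.1.

## 5 Examples

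**Lorenz confounders.** The classical Lorenz field and its small perturbations have a singular-hyperbolic attractor [8]. Such an attractor contains a horseshoe, and it is the $\omega$-limit set of Lebesgue-almost every point of its basin [9]. Take any stable $A$ and any $B\in\mathbb R^{d\times3}$ satisfying **H3**. For almost every $g$ near the Lorenz field, almost every $z_0$ in the basin and every $x_0$, the system is identifiable. This includes $d=2$, $A=-I$ and $\operatorname{rank}B=2$. For this $A$, the condition of Lemma 2.1 fails at every initial state.

**One extra hidden variable.** The bound $p'\le p$ cannot be raised in general. In (3), suppose $c^\top A=\kappa c^\top$ with $c\ne0$ and $\kappa$ real. Add a hidden variable with $\dot z_{p+1}=\kappa z_{p+1}+c^\top Bz$ and $z_{p+1}(0)=c^\top x_0$. Then $z_{p+1}=c^\top x$ for all time. So $Ax+Bz+e\,(c^\top x-z_{p+1})$ fits the data for every $e\in\mathbb R^d$.

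**An unbounded competitor.** Boundedness cannot be dropped. If $x(t)$ is defined for all real $t$, the clock $z'=t$ and the mechanism $f'(\xi,z')=\dot x(z')$ reproduce it with no edges between observed variables.

## 6 Related work

**Identifiability analysis of ODE systems.** Fully observed linear systems are treated in [2, 3], and [1] is the closest work with hidden confounders. For fully observed nonlinear systems, Shumaylov et al. [10] link identifiability to chaos through sets on which no nonzero analytic function vanishes; see also [11]. Lemma B.4 below has this form. With hidden variables it is only a first step, since one must still decide which part of the reconstructed state is the confounder. Loman et al. [12] show that an unrestricted neural ODE is identifiable only if its whole state is observable. Wendland et al. [13] identify treatment effects in latent ODE models under observability and positivity. Our steady states have no positivity.

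**Causality in deterministic dynamics.** Delay embedding [14, 15] recovers the state up to an arbitrary diffeomorphism, which does not determine (4). It underlies methods that detect causal direction [16] or reconstruct a shared driver [17]. Telcs et al. [18] note that counting degrees of freedom misses a common driver when a direct link is also present. They expect that detecting it requires further knowledge. Theorem 3.1 shows that the form (2), under **H1** and **H2**, is generically enough. An early precedent for Theorem 4.1 is the numerical method of Chennaoui et al. [20], which recovers filter parameters from a filtered chaotic signal.

**Sources of the proof ideas.** Homoclinic orbits obstruct analytic first integrals [21], and invariant splittings of hyperbolic systems typically have limited regularity [22]. Twisting a cocycle along a homoclinic orbit is central to [23]. The passage from smooth to analytic perturbations follows the idea of [24]. We also use a truncated Carleman linearization. What we add is a dimension count over many homoclinic orbits. It needs no nonresonance condition on the multipliers, which is why $f$ can be arbitrary.

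## 7 Conclusion

A generic chaotic confounder can be separated from an arbitrary analytic mechanism that it controls, using one observational trajectory. Neither a transient, nor additivity, nor a model of the hidden dynamics is needed.

The results concern error-free observations. We give no estimator or convergence rate, and we report no numerical experiments. The exceptional set of hidden fields depends on $f$ and is not explicit, so the theorems do not certify a particular field, such as the unperturbed Lorenz field. Stability under noise remains open.

# Appendix

## A Summary of notation and standard facts

| Notation | Description |
|---|---|
| $y=(x,z)\in\mathbb R^n$ | full state |
| $F$, $\varphi_t$ | true vector field and flow |
| $F'$, $\varphi'_t$ | vector field and flow of a competitor |
| $V$ | $\mathbb R^d\times\{0\}$ |
| $K(y)$ | $V+\mathbb RF(y)=\mathbb R^d\times\mathbb R\,g(z)$ |
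| $\Phi_k(y)$ | $(x,\dot x,\dots,x^{(k)})$ at time $0$, for the solution through $y$ |
| $C^\infty$ | smooth fields on $\mathbb R^p$, with locally uniform convergence of all derivatives |

Both $V$ and $K$ are invariant under $\mathrm D\varphi_t$. The space $C^\infty$ is separable and metrizable, and polynomials are dense in it. We use the following published facts.

**(S1)** [5] A horseshoe has countably many periodic orbits, and they are dense in it. For each of them, the orbits of the horseshoe homoclinic to it are transverse, and their union is dense.

**(S2)** [25] Along a transverse homoclinic orbit of a hyperbolic periodic orbit, the linearized Poincaré maps have an exponential dichotomy on $\mathbb Z$.

**(S3)** [26] Bounded subanalytic sets have finite cylindrical decompositions into analytic cells. Injective subanalytic maps preserve their dimension.

**(S4)** [27] Projections of semialgebraic sets are semialgebraic. The dimension of a semialgebraic set is at most that of its projection plus the largest dimension of a fibre. It is unchanged by taking the Zariski closure.

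## B Detailed proofs

The mechanism $f$ is fixed throughout.

### B.1 A criterion for negligibility

Let $\mathcal U\subset C^\infty$ be open and convex. Call a map on $\mathcal U$ *regular* if it is continuous, and analytic on the intersection of $\mathcal U$ with each finite-dimensional affine space of analytic fields.

**Lemma B.1.** *If $J:\mathcal U\to\mathbb R$ is regular and not identically zero, then the analytic fields with $J(g)=0$ form a negligible set.*

*Proof.* The set $\{J\ne0\}$ is open and nonempty. So for each $g\in\mathcal U$ it contains $g+\delta$ for some polynomial $\delta$. Let $g$ be random as in Definition 2.3. Consider the event that $g\in\mathcal U$, $J(g)=0$, and such a $\delta$ exists with degree at most $r$.

Condition on the coefficients of degree greater than $r$. On the resulting convex slice of $\mathcal U$, the function $J$ is analytic. Either it vanishes identically, and the event fails, or its zeros have Lebesgue measure zero. So the event has probability zero. Take the union over $r$. ∎

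### B.2 Twisting along homoclinic orbits

Let $\Sigma\subset\mathbb R^n$ be an affine hyperplane with a rational equation. Suppose a hyperbolic periodic orbit $P$ crosses it transversally at $w$, and let $s>0$ be a multiple of the period.

A *marked orbit at $(w,s)$* is a transverse homoclinic orbit of $P$ together with transversal crossings $y_i=\varphi_{t_i}(y_0)\in\Sigma$, $i\in\mathbb Z$. We require that $t_0=0$, that $s_i=t_{i+1}-t_i>0$, and that $(y_i,s_i)\to(w,s)$ as $i\to\pm\infty$. Put $M_i=\mathrm D\varphi_{t_i}(y_0)$.

**Lemma B.2.** *For almost every $g$, the following situation does not occur. There are $\Sigma,w,s$, analytic fields of subspaces $E^+,E^-$ near $w$, and infinitely many controllable marked orbits at $(w,s)$, such that:*

1. *their $z$-projections differ from one another and from that of $P$;*
2. *each of them carries a subspace $E\ne\mathbb R^n$ with $E\not\subset K(y_0)$, such that $M_iE=E^+(y_i)$ and $M_{-i}E=E^-(y_{-i})$ for all large $i$.*

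*Proof.* **Step 1: constants.** Let $T$ be the return map of $\Sigma$ near $w$ whose flight time $s(y)$ is near $s$. Let $\mathcal A(y)$ be $\mathrm D\varphi_t(y)$ at $t=s(y)$. For large $|i|$ we have $y_{i+1}=T(y_i)$ and $M_{i+1}=\mathcal A(y_i)M_i$.

Choose a rational $\theta\in(0,1)$ such that no eigenvalue of $\mathrm DT(w)$ has modulus in $[\theta,1/\theta]$. Choose a rational $L$ greater than both norms $\|\mathcal A(w)^{\pm1}\|$. Then

$$|y_i-w|=O(\theta^{|i|}),\qquad \|M_i^{\pm1}\|=O(L^{|i|}). \tag{6}$$

Fix $k$ with $\rho_0:=\theta^{k+1}L<1/L$.

**Step 2: each tail reduces to finite data.** Use affine coordinates on $\Sigma$. Stack the matrices $(y_i-w)^\alpha M_i$, $|\alpha|\le k$, into one $\ell\times n$ matrix $\mu_i$. Expanding $(T(y)-w)^\alpha\mathcal A(y)$ to order $k$ at $w$ gives

$$\mu_{i+1}=C^+\mu_i+O(\rho_0^i)\qquad(i\to+\infty). \tag{7}$$

The $\ell\times\ell$ matrix $C^+$ depends only on the jets of $T$ and $\mathcal A$ at $w$. Reversing time gives a matrix $C^-$. Choose a rational $\rho\in(\rho_0,1/L)$ that is not the modulus of an eigenvalue of $C^+$ or $C^-$.

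Let $Q$ be the spectral projection of $C^+$ for the eigenvalues of modulus greater than $\rho$. Taking inverses on the range of $Q$, define

$$S^+=\lim_{i\to+\infty}(C^+)^{-i}Q\mu_i .$$

By (7) the limit converges geometrically, and $Q\mu_i=(C^+)^iS^++O(\rho_0^i)$. On $\ker Q$ the spectral radius of $C^+$ is less than $\rho$, so $(I-Q)\mu_i=O(\rho^i)$. Hence

$$\mu_i=(C^+)^iS^++O(\rho^i). \tag{8}$$

Define $S^-$ from the backward tail in the same way.

Now suppose that $M_iE=E^+(y_i)$ for large $i$. Let $\Pi(y)$ be the orthogonal projection onto $E^+(y)^\perp$. Let the $n\times\ell$ matrix $\Pi^+$ list its Taylor coefficients on $\Sigma$ at $w$ up to order $k$. By (6) and (8),

$$\Pi(y_i)M_iv=\Pi^+(C^+)^iS^+v+O(\rho^i).$$

The left side is zero if $v\in E$. Otherwise its norm is $\operatorname{dist}(M_iv,M_iE)\ge cL^{-i}$ with $c>0$, which is not $O(\rho^i)$. The first term on the right is a linear recurrence sequence whose characteristic roots have modulus greater than $\rho$. Such a sequence is $O(\rho^i)$ only if it is zero. The Cayley–Hamilton theorem, and the same argument backward in time, give

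$$E=\bigcap_{0\le i<\ell}\ker\bigl(\Pi^+(C^+)^iS^+\bigr)=\bigcap_{0\le i<\ell}\ker\bigl(\Pi^-(C^-)^iS^-\bigr). \tag{9}$$

The matrices $\Pi^\pm$ are common to all the marked orbits and have $2n\ell$ entries in total. Keep $N=2n\ell+1$ of the orbits, indexed by $j$.

**Step 3: dependence on $g$.** Each marked orbit solves the equations $\varphi_{s_i}(y_i)=y_{i+1}$ with $y_i\in\Sigma$. By (S2) and the choice of $\theta$, the linearized equations are invertible on bounded sequences and on sequences that are $O(\theta^{|i|})$. The implicit function theorem therefore continues $(w,s)$ and the $N$ marked orbits to a convex neighbourhood $\mathcal U\subset C^\infty$ of $g$. The continuation is locally unique among bounded sequences, and (6) holds locally uniformly. For a finite-dimensional family of analytic fields, the same argument applies with complex parameters.

Shrink $\mathcal U$ so that the strict inequalities defining $\theta,L,\rho$ persist. We can also keep controllability on $[0,1]$, which is positivity of a Gramian. Condition 1 persists as well. Indeed, the $z$-component of $y_0^j$ has positive distance from the projected closures of $P$ and of the other chosen orbits, and these closures vary continuously.

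By condition 1, the projection $\zeta_j(t)$ of the $j$th orbit is disjoint from the projection of $P$, to which it converges at both ends. So $\zeta_j$ is injective and $g(\zeta_j(t))\ne0$. At $y_0^j$ use the basis formed by $e_1,\dots,e_d$, then $F(y_0^j)$, then $p-1$ fixed vectors. In this basis $K(y_0^j)$ is the coordinate subspace $\mathbb R^{d+1}$, for all fields in $\mathcal U$.

The limits defining $S_j^\pm$ converge locally uniformly, also for complex parameters. Thus

$$\Theta=(C^+,C^-,S_1^+,S_1^-,\dots,S_N^+,S_N^-)$$

is a regular map from $\mathcal U$ to a Euclidean space.

**Step 4: independent twists.** Let $\mathcal R$ be the group of invertible $n\times n$ matrices that fix $\mathbb R^{d+1}$ pointwise. It is a Zariski open subset of an affine space. The group $\mathcal R^N$ acts on the target of $\Theta$ by $S_j^+\mapsto S_j^+R_j$, leaving the other entries fixed. We claim that for each analytic $g\in\mathcal U$,

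$$\Theta(g)\cdot R\in\Theta(\mathcal U)\quad\text{for all }R\in\mathcal R^N\text{ near the identity}. \tag{10}$$

Fix $j$ and write $U(t)=\mathrm D\varphi_t(y_0^j)$. Let $\lambda_1,\dots,\lambda_{p-1}$ be a basis of the covectors that annihilate $K(y_0^j)$. Since $K$ is invariant, $\lambda_\nu U(t)^{-1}=(0,\beta_\nu(t))$ with $\beta_\nu\dot\zeta_j=0$. For $u_\nu\in C_c^\infty((0,1),\mathbb R^p)$ put $X(t)=\sum_\nu u_\nu(t)\beta_\nu(t)$.

There is a smooth field $\delta$ with $\delta(\zeta_j(t))=0$ and $\mathrm D\delta(\zeta_j(t))=X(t)$. To build it, take a tubular projection $z\mapsto\zeta_j(t(z))$ and multiply $X(t(z))\,(z-\zeta_j(t(z)))$ by a cutoff. The derivative is as required because $X\dot\zeta_j=0$. The support can be kept away from $\zeta_j(\mathbb R\setminus(0,1))$ and from the projections of $P$ and of the other $N-1$ orbits.

Replacing $g$ by $g+\delta$ changes none of the marked orbits, and it changes nothing near $P$. The fundamental matrix along the $j$th orbit becomes $U(t)R(t)$, where

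$$\dot R=\sum_\nu U(t)^{-1}\begin{pmatrix}0\\u_\nu(t)\end{pmatrix}\lambda_\nu\,R,\qquad R(0)=I .$$

Hence $R(1)\in\mathcal R$, and the only change in $\Theta$ is $S_j^+\mapsto S_j^+R(1)$. The derivative of $R(1)$ at $u=0$ is

$$\sum_\nu v_\nu\lambda_\nu,\qquad v_\nu=\int_0^1U(t)^{-1}\begin{pmatrix}0\\u_\nu(t)\end{pmatrix}dt .$$

Each $v_\nu$ can be any vector of $\mathbb R^n$. Otherwise some nonzero solution of the adjoint variational equation would have the form $(\alpha(t),0)$ on $(0,1)$. It would satisfy $\dot\alpha=-\alpha\,\partial_xf$ and $\alpha\,\partial_zf=0$, contrary to controllability.

So $u\mapsto R(1)$ is a submersion at $0$ on a suitable finite-dimensional space of inputs. The perturbations for different $j$ can be given disjoint supports. This proves (10).

**Step 5: dimension count.** Let $Z$ be the set of points $\sigma$ in the target of $\Theta$ for which some pair $\Pi^\pm$ has the following property. For every $j$, the two intersections in (9) are equal, proper, and not contained in $\mathbb R^{d+1}$. The set $Z$ is semialgebraic. By Step 2, condition 2 for the $N$ orbits implies $\Theta(g)\in Z$.

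Fix $\sigma$ and $\Pi^\pm$, and call the two intersections $E_j^+$ and $E_j^-$. If $\Pi^\pm$ witnesses $\sigma\cdot R\in Z$, then $R_jE_j^-=E_j^+\ne\mathbb R^n$, and $E_j^-$ contains a vector $v_j\notin\mathbb R^{d+1}$. The requirement $R_jv_j\in E_j^+$ is a nontrivial affine condition on $R_j$. Such $R$ therefore lie in a set of codimension at least $N$. Letting $\Pi^\pm$ vary, we obtain

$$\dim\{R:\sigma\cdot R\in Z\}\le\dim\mathcal R^N-N+2n\ell<\dim\mathcal R^N. \tag{11}$$

Let $\mathcal Y$ be the real Zariski closure of $\Theta(\mathcal U)$. By continuity, the values at analytic fields are Zariski dense in $\mathcal Y$. A neighbourhood of the identity is Zariski dense in $\mathcal R^N$. So (10) shows that $\mathcal Y$ is invariant under $\mathcal R^N$.

The map $(\sigma,R)\mapsto(\sigma\cdot R,R)$ is then a bijection from $\{(\sigma,R)\in\mathcal Y\times\mathcal R^N:\sigma\cdot R\in Z\}$ onto $(Z\cap\mathcal Y)\times\mathcal R^N$. By (11) and (S4), $\dim(Z\cap\mathcal Y)<\dim\mathcal Y$. Some polynomial therefore vanishes on $Z\cap\mathcal Y$ but not on all of $\mathcal Y$. Its composition with $\Theta$ is regular and not identically zero. By Lemma B.1, the analytic fields in $\Theta^{-1}(Z)$ form a negligible set.

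**Step 6: countability.** There are countably many choices of $(\Sigma,\theta,L,k,\rho)$. For each choice, a configuration consists of $g$, $(w,s)$, and $N$ convergent sequences $(y_i^j,s_i^j)$. With the supremum distance on sequences, the configurations form a separable metric space. By the local uniqueness in Step 3, every configuration has a neighbourhood that consists of its continuations. Countably many such neighbourhoods cover the space. The union of their negligible sets contains every $g$ for which the situation of the lemma occurs. ∎

### B.3 Rigidity of invariant subspaces

In B.3–B.5 and B.7, the field $g$ satisfies Lemma B.2, and $\Lambda$ satisfies **H1** and **H2**.

The letter $O$ denotes an open ball that meets $\Lambda$. To *shrink* $O$ is to replace it by a smaller such ball. Given finitely many relatively closed subsets of $\Lambda\cap O$, we can shrink $O$ so that each becomes empty or all of $\Lambda\cap O$, since their boundaries are nowhere dense.

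**Lemma B.3.** *Let $E_1,\dots,E_m$, $m\ge1$, be analytic fields of proper subspaces on $O$. Suppose that $\mathrm D\varphi_t(y)$ maps the set $\{E_a(y)\}_a$ onto $\{E_a(\varphi_ty)\}_a$ whenever $y,\varphi_ty\in\Lambda\cap O$. After shrinking $O$, there is an index $a$ such that for all $y\in\Lambda\cap O$:*

1. *$E_a(y)\subset K(y)$;*
2. *$E_a(y)\subset V$ whenever $F(y)\notin E_a(y)$.*

*Proof.* The points of $\Lambda$ on controllable orbits form a nonempty, relatively open, invariant set. So do the points with $g(z)\ne0$. Both sets contain the dense orbit, and we shrink $O$ so that $\Lambda\cap O$ lies in both. Shrink again so that each of the sets $\{E_a=E_b\}$ and $\{E_a\subset K\}$ is empty or all of $\Lambda\cap O$. Discard repeated fields.

Suppose that part 1 fails for every $a$. Take a periodic orbit $P\subset\Lambda$, of period $\tau$, and a rational hyperplane $\Sigma$ that it crosses transversally at some $w\in O$.

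The homoclinic orbits of $P$ in $\Lambda$ have infinitely many distinct $z$-projections. Otherwise, by (S1), the projection of $\Lambda$ would consist of the projection of $P$ and finitely many orbits asymptotic to it. Every periodic orbit of $\Lambda$ would then project into the projection of $P$. By density so would $\Lambda$, contrary to **H1**.

Each homoclinic orbit meets $O$, so it is controllable. Transport $E_1$ along it from one of its points in $O$. At its successive late crossings of $\Sigma$ near $w$, the transported space is $E_{a(i)}$ for some index $a(i)$. If the pair $(a(i),a(i+1))$ equals $(a,b)$ infinitely often, then $\mathrm D\varphi_\tau(w)E_a(w)=E_b(w)$ by continuity. The spaces $E_b(w)$ are distinct, so eventually $a(i)$ determines $a(i+1)$. Thus $a(i)$ is eventually periodic, with period dividing $m!$. The same holds backward in time.

Mark every $m!$-th crossing in both tails. This gives marked orbits at $(w,m!\,\tau)$, each with a constant forward index and a constant backward index. Infinitely many of them, with distinct projections, share both indices. This contradicts Lemma B.2 and proves part 1.

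For part 2, first let $y$ be periodic. Its monodromy permutes the spaces $E_b(y)$, so some power preserves $E_a(y)\subset V\oplus\mathbb RF(y)$. This power fixes $F(y)$ and preserves $V$. By hyperbolicity it has no eigenvalue $1$ on $V$. An invariant subspace of $V\oplus\mathbb RF(y)$ therefore either contains $F(y)$ or lies in $V$. The condition $F(y)\notin E_a(y)$ is open and periodic points are dense, so part 2 follows. ∎

### B.4 Nondegeneracy, observability and local reconstruction

**Lemma B.4.** *An analytic function on a ball $O$ that vanishes on $\Lambda\cap O$ is zero. Every analytic submanifold of dimension less than $n$ meets $\Lambda$ in a nowhere dense subset of $\Lambda$.*

*Proof.* Over all balls $O$ and analytic submanifolds $M\supset\Lambda\cap O$, choose a pair with $r=\dim M$ minimal. After shrinking, $M$ is connected and lies in one chart.

An analytic function on $M$ that vanishes on $\Lambda\cap O$ is zero. Otherwise, take a partial derivative of least order that does not vanish on all of $\Lambda\cap O$. Some derivative of one order lower vanishes on $\Lambda\cap O$ and has nonzero differential at a point of that set. Near this point its zero set is a submanifold of dimension $r-1$ containing $\Lambda$, against minimality. The same argument applies in every smaller ball.

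Suppose that $r<n$. If $y,\varphi_ty\in\Lambda\cap O$, then local equations of $\varphi_t(M)$ vanish on $\Lambda$ near $\varphi_ty$, and hence on $M$ there. So $\mathrm D\varphi_t(y)T_yM=T_{\varphi_ty}M$. Extend $TM$ to an analytic field on a ball by a straightening chart. After shrinking, Lemma B.3 gives $T_yM\subset K(y)$ on $\Lambda\cap O$.

We may assume that the projection of $O$ lies in a flow box of $g$. Let $c(z)\in\mathbb R^{p-1}$ be the analytic coordinates that are constant along its orbit arcs. The differential of $c$ annihilates $K$. Thus the first derivatives of $c|_M$ vanish on $\Lambda\cap O$, and hence on $M$. So $\Lambda\cap O$ projects into one orbit of $g$. That orbit is closed, because $\Lambda\cap O$ contains a periodic point. The dense orbit passes through $O$, so all of $\Lambda$ projects into it. This contradicts **H1**.

Hence $r=n$, and the first assertion follows by taking $M=O$. If a submanifold met $\Lambda$ in a somewhere dense set, then, being locally closed, it would contain some $\Lambda\cap O$. Its dimension would be $n$. ∎

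**Lemma B.5.** *For some $k\ge1$ and some $O$, the map $\Phi_k$ is an embedding on a neighbourhood of $\overline O$.*

*Proof.* Choose $k\ge1$ and a minor of $\mathrm D\Phi_k$ that attains the largest rank over all $k$ and all points of $\mathbb R^n$. By **H2**, $f\not\equiv0$. By Lemma B.4 there is a ball $O$ on which neither this minor nor $f$ vanishes.

On $O$, the space $E(y)=\ker\mathrm D\Phi_k(y)$ is an analytic field and equals $\bigcap_i\ker\mathrm D\Phi_i(y)$. For $y\in\Lambda\cap O$, it therefore consists of the vectors $v$ for which the $x$-component of $\mathrm D\varphi_t(y)v$ vanishes for all $t$. So $E$ is invariant. Also $E\cap V=0$, and $F\notin E$ because $f\ne0$. Lemma B.3 gives $E=0$. Thus $\Phi_k$ is an immersion, and we shrink $O$. ∎

**Lemma B.6.** *Let $p'\le p$, and let $\Omega\subset\mathbb R^n\times\mathbb R^{p'}$ be a compact set whose projection to $\mathbb R^n$ contains $\Lambda$. Let $\Phi$ be an analytic embedding of a neighbourhood of $\overline O$. Let $\Phi'$ be analytic near $\Omega'=\{(x,z'):(x,z,z')\in\Omega\}$. Suppose that*

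$$\Phi(x,z)=\Phi'(x,z') \tag{12}$$

*on the part of $\Omega$ over $\overline O$. Then $p'=p$. After shrinking $O$, there are analytic maps $\psi_1,\dots,\psi_m:O\to\mathbb R^p$ with disjoint graphs such that:*

1. *the fibre of $\Omega$ over each $y\in\Lambda\cap O$ is $\{\psi_1(y),\dots,\psi_m(y)\}$;*
2. *near each such point $(y,\psi_a(y))$, the solutions of (12) form the graph of $\psi_a$;*
3. *$h_a(y)=(x,\psi_a(y))$ is a local diffeomorphism with $\Phi=\Phi'\circ h_a$.*

*Proof.* Take a finite union of closed balls, inside the domain of $\Phi'$, whose interior contains $\Omega'$. Let $Y$ be the set of solutions of (12) with $y\in\overline O$ and $(x,z')$ in this union. It is compact and semianalytic. Since $\Phi$ is injective, $Y$ projects injectively to the coordinates $(x,z')$. Hence $\dim Y\le d+p'\le n$.

Apply (S3) to $Y$. By Lemma B.4, the set $\Lambda\cap O$ meets an open cell of $\mathbb R^n$, and we shrink $O$ into that cell. Since $\dim Y\le n$, the part of $Y$ over $O$ is a finite disjoint union of analytic graphs. There is at least one, because the projection of $\Omega$ contains $\Lambda$. So $\dim Y=n$ and $p'=p$.

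Shrink $O$ so that each set $\{y\in\Lambda\cap O:(y,\psi_a(y))\in\Omega\}$ is empty or full, and keep the graphs for which it is full. This gives parts 1 and 2. Part 3 holds because $\Phi=\Phi'\circ h_a$ is an immersion. ∎

### B.5 Proof of Theorem 3.1

Let a competitor have the same observed trajectory, and let $\chi'_t$ be the flow of $g'$. Let $\Omega$ be the $\omega$-limit set of $(x(t),z(t),z'(t))$. It is compact and invariant under $\varphi_t\times\chi'_t$, and its projection contains $\Lambda$.

The derivatives of $x$ agree in the two models. So $\Phi_k(x,z)=\Phi'_k(x,z')$ along the trajectory and on $\Omega$. Lemmas B.5 and B.6 give $p'=p$ and maps $\psi_1,\dots,\psi_m$. Each $\psi_a$ is a submersion.

If $y,\varphi_ty\in\Lambda\cap O$, then $\chi'_t$ maps the fibre of $\Omega$ over $y$ bijectively to the fibre over $\varphi_ty$. By continuity, the induced permutation $a\mapsto b$ is the same at nearby points of $\Lambda$. Lemma B.4 gives

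$$\chi'_t\circ\psi_a=\psi_b\circ\varphi_t\quad\text{near }y. \tag{13}$$

So the $d$-dimensional fields $W_a=\ker\mathrm D\psi_a$ satisfy the hypothesis of Lemma B.3. For small $t$ we have $b=a$. Differentiating (13) in $t$ and using Lemma B.4 gives $\mathrm D\psi_aF=g'\circ\psi_a$ on $O$.

The map $g'\circ\psi_a$ is not identically zero. If it were, $g'$ would vanish on an open set and hence everywhere. Then $z'(t)$ would be constant. So $\psi_a$ would be constant on $\Lambda\cap O$, and hence on $O$, which is impossible for a submersion. By Lemma B.4 we can therefore shrink $O$ so that $F\notin W_a$ throughout, for every $a$.

Lemma B.3 now gives an index $a$ with $W_a=V$ on $\Lambda\cap O$. Write $\psi=\psi_a$. By Lemma B.4, $\partial_x\psi=0$ on $O$. So $\psi$ is a local diffeomorphism of $z$ alone, and $\mathrm D\psi\,g=g'\circ\psi$. The first-derivative block of $\Phi_k=\Phi_k'\circ h_a$ reads

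$$f(x,z)=f'(x,\psi(z))\quad\text{on }O.$$

By analyticity in $x$, this identity extends to all $x\in\mathbb R^d$.

The joint trajectory satisfies (12) and comes arbitrarily close to $(y,\psi_a(y))\in\Omega$. By part 2 of Lemma B.6, $z'(t_*)=\psi(z(t_*))$ at some time $t_*$ with $y(t_*)\in O$.

Let $\chi_t$ be the flow of $g$, and put $\psi_0=\chi'_{-t_*}\circ\psi\circ\chi_{t_*}$ near $z_0$. This local diffeomorphism sends $z_0$ to $z_0'$ and carries $g$ to $g'$. The identity $f(\xi,\chi_tz)=f'(\xi,\chi'_t\psi_0(z))$ holds for $t$ near $t_*$. By analyticity in $t$, it holds at $t=0$. The competitor is equivalent to $\eta$. ∎

### B.6 Proof of Proposition 3.2

We use Sontag's theorem [7]. For a strongly accessible analytic control system and any $T>0$, a residual set of inputs in $C^\infty([0,T],\mathbb R^p)$ is *universal nonsingular*. This means that, from every initial state, the linearization along the resulting solution is controllable on some initial subinterval.

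Let $P$ be a hyperbolic periodic orbit of $F$ on which $g\ne0$. Continue it over a convex neighbourhood $\mathcal U$ of $g$. Let $J$ be the determinant of its controllability Gramian over two periods, started on a fixed section. The function $J$ is regular.

The projection $\zeta$ of $P$ is a hyperbolic periodic orbit of $g$, of least period $\tau_0$. Choose a smooth $\tau_0$-periodic curve $\tilde\zeta$, close to $\zeta$ in the $C^\infty$ topology, whose restriction to $[0,\tau_0/2]$ is universal nonsingular. A diffeomorphism of $\mathbb R^p$ close to the identity takes $\zeta(t)$ to $\tilde\zeta(t)$. It carries $g$ to a field $\tilde g\in\mathcal U$. By uniqueness of continuation, the continuation of $P$ projects to $\tilde\zeta$. Hence $J(\tilde g)\ne0$.

Apply Lemma B.1 and a countable cover, as in Step 6 of Lemma B.2. For almost every $g$, all such orbits $P$ are controllable. Under **H1**, the set $\Lambda$ contains one. ∎

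### B.7 Proof of Theorem 3.3

Take $k$ and $O$ from Lemma B.5, and fix $y_*\in\Lambda\cap O$. Let $\Phi^\Delta(y)$ list the $x$-components of $\varphi_{j\Delta}(y)$ for $0\le j\le k$. Divided differences converge to derivatives, so $\mathrm D\Phi^\Delta(y_*)$ is injective for small $\Delta>0$. Its Gram determinant is analytic in $\Delta$ and therefore has at most countably many zeros.

Exclude these zeros, and all rational multiples of the periods of orbits in $\Lambda$. Fix any other $\Delta$. Shrink $O$ around $y_*$ so that $\Phi^\Delta$ is an embedding near $\overline O$ and $F\ne0$ on $O$.

Let a competitor have the same samples. Let $\Omega$ be the set of limit points of $(x(j\Delta),z(j\Delta),z'(j\Delta))$. It is compact and invariant under the pair of time-$\Delta$ maps and their inverses. Its projection to $\mathbb R^n$ meets every orbit of $\Lambda$. The time-$\Delta$ map is an irrational rotation on each periodic orbit. So the projection contains every periodic orbit of $\Lambda$, and hence contains $\Lambda$.

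Apply Lemma B.6 to $\Phi^\Delta$ and its counterpart for the competitor. As in (13), whenever $y,\varphi_{j\Delta}y\in\Lambda\cap O$, there is a permutation $a\mapsto b$ with $\varphi'_{j\Delta}\circ h_a=h_b\circ\varphi_{j\Delta}$ near $y$. The fields $F_a=(\mathrm Dh_a)^{-1}F'\circ h_a$ thus satisfy

$$\mathrm D\varphi_{j\Delta}(y)F_a(y)=F_b(\varphi_{j\Delta}y). \tag{14}$$

We show that $F_a=F$.

Let $y\in\Lambda\cap O$ be periodic. Then $\varphi_{j\Delta}y\to y$ along a sequence $j\to+\infty$ and along a sequence $j\to-\infty$. The right side of (14) stays bounded along both. So $F_a(y)$ has no stable or unstable component, and it is parallel to $F(y)$. By density and Lemma B.4, $F_a=c_aF$ on $O$ for an analytic function $c_a$.

By (14), $c_a$ takes finitely many values on a dense subset of each periodic orbit arc in $\Lambda\cap O$. It is therefore constant along these arcs. By Lemma B.4, it is constant along every orbit arc in $O$.

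Now take $y\in O$ on the dense orbit of $\Lambda$, and put $c=c_a(y)$. Let $X(s)$ and $X'(s)$ be the $x$-components of $\varphi_s(y)$ and $\varphi'_s(h_a(y))$. Both are defined for all real $s$, since the starting points lie in compact limit sets. We have $X'(s)=X(cs)$ for small $s$, and hence for all $s$. Invariance of $\Omega$ gives $X'(\Delta)=X(\Delta)$. So $X(c\Delta)=X(\Delta)$.

Repeating this at $\varphi_s(y)$ gives $X(s+c\Delta)=X(s+\Delta)$ for small $s$, and hence for all $s$. If $c\ne1$, then $X$ is periodic, so $\Phi_k(\Lambda)$ lies in a compact analytically parametrized curve. Since $\Phi_k$ embeds $\overline O$, the set $\Lambda\cap O$ lies in a bounded subanalytic set of dimension at most one. This contradicts (S3) and Lemma B.4. Hence $c_a=1$ on a dense subset of $\Lambda\cap O$, and so on $O$.

Thus $h_a$ carries $F$ to $F'$ and preserves $x$. By part 2 of Lemma B.6, the competitor's state equals $h_a(y(j\Delta))$ at some sampling time $j\Delta$. So $x'(t)=x(t)$ near that time, and by analyticity for all $t\ge0$. Theorem 3.1 completes the proof. ∎

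### B.8 Proof of Theorem 4.1

Since $A$ is stable, $x(t)$ is bounded. Let $\Lambda_0$ be the horseshoe of $g$, and let $\chi_t$ be the flow of $g$. For $z\in\Lambda_0$, the unique bounded complete solution over the orbit of $z$ passes through

$$\Xi(z)=\int_{-\infty}^0e^{-As}B\,\chi_s(z)\,ds .$$

The map $\Xi$ is continuous. Its graph $\Lambda$ is compact and invariant, and the flow on it is conjugate to the flow on $\Lambda_0$. Uniqueness of bounded solutions makes $\Lambda$ locally maximal. It also places $\Lambda$ in the $\omega$-limit set of $(x(t),z(t))$, because that set is compact and invariant and its projection contains $\Lambda_0$.

Let $E^s$ and $E^u$ be the stable and unstable bundles of $\Lambda_0$. The bundle $\mathbb R^d\times E^s$ is invariant and uniformly contracted. The vectors

$$\Bigl(\int_{-\infty}^0e^{-As}B\,\mathrm D\chi_s(z)v\,ds,\ v\Bigr),\qquad v\in E^u(z),$$

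form a continuous, invariant and uniformly expanded bundle. Together with $F$, these two bundles split $\mathbb R^n$. So $\Lambda$ is a horseshoe and **H1** holds. For (3), condition **H2** is Kalman's criterion **H3**. Sufficiency follows from Theorem 3.1.

If **H3** fails, choose $c\ne0$ with $c^\top A^jB=0$ for all $j$. In steady state, $c^\top x(t)=0$ for all $t$. For any $e\ne0$, replacing $A$ by $A+ec^\top$ leaves the solution unchanged and changes the map (4). So the system is not identifiable. ∎
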